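\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wto}{\rightharpoonup}

\title{A Pointwise Convergence Proof\\ for Physically Consistent Model Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reaction term of a reaction-diffusion (RD) system can be learned within classes of functions that are quasipositive by construction. A theorem of Holler and Morina states that the learned models converge to the regularization-minimizing solution as the measurements become complete and exact. Its proof combines an abstract theory of model learning with an analysis of superposition and multiplication operators in Sobolev spaces. We give a short proof that needs neither. It rests on the observation that weakly convergent states converge at every point, so that all nonlinear limits can be taken pointwise. The classes and the parameter choice are unchanged, and several hypotheses are dropped. We also make explicit a sign condition which the original proof uses without stating it. This condition is automatic for non-negative states. For general states it is necessary and sufficient for convergence, and an example shows that it can fail.
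\end{abstract}

\noindent\textbf{\textit{MSC Codes:}} 35R30, 35K57, 65M32, 49J45

\section{Introduction}\label{sec:intro}
Many processes in chemistry and biology are described by RD systems
\begin{equation}\label{rd}\tag{RD}
\partial_t u_n=d_n\Delta u_n+f_n(u)\quad\text{in } ]0,T[\times\Omega,\qquad n=1,\dots,N,
\end{equation}
whose reaction term $f$ has to be inferred from measurements of $u$. For the inferred system to preserve non-negativity, $f_n$ should be non-negative where $u_n=0$. Holler and Morina \cite{HM} enforce this \textit{quasipositivity} by cutting off the negative part of each parameterized candidate near $u_n=0$. Their main result \cite[Theorem 22]{HM} is that regularized learning within the modified classes still recovers the unique regularization-minimizing solution in the limit of full, noiseless data.

The proof in \cite{HM} is a reduction to the general theory of \cite{MH}, from which it imports Proposition 24, the existence theory of Appendix C and the convergence result in Theorem 31. To verify the hypotheses of that theory, \cite[Appendix A]{HM} treats the cut-off and the negative part as separate operators between Bochner spaces and then multiplies them. This takes the Aubin--Lions lemma, the Marcus--Mizel theorem on superposition operators, a multiplication theorem for Sobolev spaces and four compatibility conditions on the exponents.

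These steps can be avoided. The states in \cite{HM} are continuous functions, and evaluation at a point $(t,x)$ is a bounded linear functional on the state space. Weak convergence of states therefore implies bounded pointwise convergence, which is preserved by products and by continuous functions. In this work we build the entire proof on this fact.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item \textit{Direct proof of convergence} (Theorem~\ref{thm:main}). The theorem follows from one estimate for the modification (Lemma~\ref{lem:approx}), one compactness argument (Proposition~\ref{prop:limit}) and one comparison of objective values. The compactness argument also yields existence and uniqueness for the limit problem. We use no result of \cite{HM,MH} and no compact embedding of the state space. Beyond weak compactness and the Arzel\`a--Ascoli theorem, only the textbook facts in Appendix~\ref{app:facts} enter.
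\item \textit{Fewer hypotheses} (Subsection~\ref{subsec:wellposed}). Conditions i)--iv) of \cite[Assumption 12]{HM}, smoothness of $\partial\Omega$ and global Lipschitz continuity of the parameterized functions are needed neither for convergence nor for solvability of the learning problems.
\item \textit{Exact range of validity} (Theorem~\ref{thm:main}, Example~\ref{ex:sign}). The proof in \cite{HM} tacitly uses the sign condition \eqref{sign} below. We show that it follows from the stated hypotheses when the true states are non-negative, so that in this case the theorem holds exactly as printed. For states with negative values the printed statement can be false, and we prove it in every case in which it is true.
\end{enumerate}

\noindent\textbf{Organization.} After a review of earlier work in Section~\ref{sec:related}, the modification is estimated in Section~\ref{sec:classes}. Section~\ref{sec:learning} contains the learning problems, the convergence theorem and the counterexample. The standard facts we use are stated in Appendix~\ref{app:facts}.

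\section{Related work}\label{sec:related}
\noindent\textbf{All-at-once model learning.} The formulation considered here goes back to Aarset, Holler and Nguyen \cite{AHN}, who treat a fixed network architecture. Morina and Holler \cite{MH} allow growing classes. The gradient penalty, the approximation capacity condition and the uniqueness argument by injectivity and strict convexity are taken from their work. Both papers pass to the limit in the learned term by the Aubin--Lions lemma, and they cover spaces and equations that we do not address. The closest precedent for our pointwise argument is \cite[Lemma 5]{AHN}, where evaluation at fixed times and dominated convergence are applied to the known part of the model.

\medskip
\noindent\textbf{Physically consistent classes.} The modification and the notion of strict quasipositivity are due to \cite{HM}. Our Lemma~\ref{lem:approx} condenses the computation in \cite[Lemmas 4 and 5, Proposition 7]{HM}, and we claim no new idea for it.

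\medskip
\noindent\textbf{Regularization and penalty methods.} Comparing a minimizer with an approximation of the exact solution is the classical approach to convergence of Tikhonov regularization \cite{EKN,NS}, and it is also the outline of \cite[Theorem 31]{MH}. The property in Proposition~\ref{prop:limit} is a form of well-posedness in the sense of Levitin and Polyak. See \cite{HY} for this notion and its use for penalty methods.

\section{Approximation by physically consistent classes}\label{sec:classes}
Let $U\subset\R^N$ be a bounded Lipschitz domain, and write $P_+(s)=\max(s,0)$ and $P_-(s)=\min(s,0)$. By $\|\nabla f\|_{L^\infty(U)}$ we mean the essential supremum of the Euclidean norm of the Jacobian. The operator norm, or the sum or maximum of the $\|\nabla f_n\|_{L^\infty(U)}$, would serve equally. We use only that the norm is weak-$*$ lower semicontinuous and does not increase when the rows $\nabla f_n$ are multiplied by functions with values in $[0,1]$.

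Fix a smooth kernel $\eta\ge0$ with support in $[-1,1]$ and integral one. The mollified Heaviside function $\tilde h_\epsilon$ of \cite{HM} can be written as
\[
\chi_\epsilon(s)=\int_{2s/\epsilon-2}^\infty\eta(\tau)\,\mathrm d\tau .
\]
It takes values in $[0,1]$, equals $1$ for $s\le\epsilon/2$, vanishes for $s\ge3\epsilon/2$, and satisfies $|\chi_\epsilon'|\le2\|\eta\|_\infty/\epsilon$. The \textit{modification} at width $\epsilon$ of a locally Lipschitz function $g=(g_n)_{n=1}^N$ is the locally Lipschitz function given by
\begin{equation}\label{mod}
\bar g_n(z)=g_n(z)-\chi_\epsilon(z_n)\,P_-(g_n(z)),\qquad n=1,\dots,N.
\end{equation}
The function $f$ to be approximated is subject to \cite[Assumption 6]{HM}, which reads as follows.

\begin{assumption}[Strict quasipositivity]\label{ass:strict}
There are $\alpha>1$ and $c>0$ such that $|P_-\circ f_n|\le c\epsilon^\alpha$ on $\{z\in U:|z_n|\le\epsilon\}$ for all $n$ and all sufficiently small $\epsilon>0$.
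\end{assumption}

Observe that $\bar g_n=P_+\circ g_n\ge0$ on the whole half-space $\{z_n\le0\}$. Hence every pointwise limit $f$ of modified functions on $U$ satisfies
\begin{equation}\label{sign}\tag{$\mathcal S$}
f_n(z)\ge0\qquad\text{for all $n$ and all } z\in U \text{ with } z_n\le0.
\end{equation}
This condition enters the proof of \cite[Lemma 4]{HM} at the point where the cut-off is taken to be supported in a two-sided strip around $\{z_n=0\}$.

\begin{lemma}\label{lem:approx}
Let $f\in W^{1,\infty}(U)^N$ satisfy Assumption~\ref{ass:strict} and \eqref{sign}. There are $C,\epsilon_0>0$ such that for all $0<\epsilon<\epsilon_0$ and $g\in W^{1,\infty}(U)^N$, with $\rho=\epsilon^\alpha+\|g-f\|_{L^\infty(U)}$,
\[
\|\bar g-f\|_{L^\infty(U)}\le C\rho\qquad\text{and}\qquad
\|\nabla\bar g\|_{L^\infty(U)}\le\|\nabla g\|_{L^\infty(U)}+C\rho/\epsilon .
\]
\end{lemma}
\begin{proof}
Both $\chi_\epsilon(z_n)$ and $\chi_\epsilon'(z_n)$ vanish unless $z_n\le3\epsilon/2$, and for such $z\in U$ the hypotheses give
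\begin{equation}\label{neg}
|P_-(g_n(z))|\le|P_-(f_n(z))|+|g_n(z)-f_n(z)|\le C\rho .
\end{equation}
The first estimate now follows from \eqref{mod}. The second follows from
\[
\nabla\bar g_n=\big(1-\chi_\epsilon(z_n)1_{\{g_n<0\}}\big)\nabla g_n-\chi_\epsilon'(z_n)\,P_-(g_n)\,e_n\qquad\text{a.e. in }U,
\]
where $e_n$ is the $n$-th unit vector, because the factor in front of $\nabla g_n$ lies in $[0,1]$.
\end{proof}

\section{Model learning by pointwise limits}\label{sec:learning}
\subsection{Well-posedness of the minimization problems}\label{subsec:wellposed}
The following hypotheses are those parts of \cite[Assumptions 12--14 and 18]{HM} that we need. Continuity with respect to weak convergence is meant sequentially, and $l=1,\dots,L$ numbers the observed trajectories.

\begin{assumption}[Space setup]\label{ass:space}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $T>0$ and $Q=[0,T]\times\overline\Omega$. Let $\hat m\ge2$, $\hat m\hat p>d$, $1<\hat q\le\hat p<\infty$, $1<q\le p<\infty$ and $1<r<\infty$. With $V=H=W^{\hat m,\hat p}(\Omega)$ and a Banach space $Y$, set
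\[
\cV=W^{1,p}(0,T;V),\qquad\cW=L^q(0,T;L^{\hat q}(\Omega)),\qquad\cY=L^r(0,T;Y).
\]
\end{assumption}

\begin{assumption}[Measurements]\label{ass:meas}
The maps $K^m:\cV^N\to\cY$ are weak-weak continuous, $K^\dagger:\cV^N\to\cY$ is injective and weak-strong continuous, and
\begin{equation}\label{opconv}
K^mv^m-K^\dagger v^m\to0\quad\text{in }\cY
\end{equation}
whenever $(v^m)_m$ converges weakly in $\cV^N$.
\end{assumption}

Then \eqref{opconv} holds for all bounded sequences as well. Otherwise, by reflexivity, the difference would stay away from zero along a weakly convergent subsequence. Replacing all other terms of the sequence by the weak limit gives a contradiction.

\begin{assumption}[Parameterized reaction terms]\label{ass:param}
For all $m$ and $n$, the set $\Theta_n^m$ is a non-empty closed subset of a finite-dimensional space, the functions $f_{\theta_n,n}:\R^N\to\R$ with $\theta_n\in\Theta_n^m$ are locally Lipschitz, and $(\theta_n,v)\mapsto f_{\theta_n,n}(v)$ is continuous from $\Theta_n^m\times L^p(0,T;L^{\hat p}(\Omega))^N$ to $\cW$.
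\end{assumption}

\begin{assumption}[Admissible solution]\label{ass:adm}
For the full data $y\in\cY^L$, the system
\begin{equation}\label{constraint}
\partial_tu^l-D^l\Delta u^l=f(u^l),\qquad u^l(0)=u_0^l,\qquad K^\dagger u^l=y^l,\qquad l=1,\dots,L,
\end{equation}
has a solution $(\hat D,\hat u,\hat u_0,\hat f)$ in $[0,\infty[^{N\times L}\times\cV^{N\times L}\times H^{N\times L}\times W^{1,\infty}(U)^N$ such that $\hat u^l(Q)\subset U$ for all $l$.
\end{assumption}

Here $D^l$ acts componentwise. In \cite{HM} the last inclusion is arranged by letting $U$ contain a large ball around the origin.

Let $\cX$ be the set of tuples $w=(D,u,u_0,f)$ in the product space of Assumption~\ref{ass:adm}, where $f$ comes with a continuous extension to $\R^N$. Then $f(u^l)\in\mathcal C(Q)^N\subset\cW^N$, and we may define
\begin{align*}
\cR(w)&=\|D\|^2+\|u\|_\cV^p+\|u_0\|_H^2+\|f\|_{L^2(U)}^2+\|\nabla f\|_{L^\infty(U)},\\
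\cE(w)&=\sum_{l=1}^L\Big(\|\partial_tu^l-D^l\Delta u^l-f(u^l)\|_\cW^q+\|u^l(0)-u_0^l\|_H^2\Big).
\end{align*}
The limit problem is
\begin{equation}\label{limit}\tag{$\mathcal P^\dagger$}
\min_{w\in\cX}\ \cR(w)\qquad\text{subject to \eqref{constraint}},
\end{equation}
and we denote its infimum by $R^\dagger<\infty$. Since $K^\dagger$ is injective, every feasible point has $u=\hat u$. The values of $f$ outside $U$ are thus irrelevant in \eqref{limit}, and uniqueness refers to $f|_U$.

For $\theta\in\Theta^m=\prod_n\Theta_n^m$, let $\bar f_\theta$ be the modification \eqref{mod} of $f_\theta=(f_{\theta_n,n})_n$ at a width $\epsilon_m>0$. Given $\lambda^m,\mu^m,\nu^m>0$ and data with $\|y^{m,l}-K^m\hat u^l\|_\cY\le\delta(m)\to0$, the learning problem is to minimize, over all $\theta\in\Theta^m$ and $w=(D,u,u_0,\bar f_\theta)\in\cX$,
\begin{equation}\label{learn}\tag{$\overline{\mathcal P}^m$}
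J^m(w,\theta)=\cR(w)+\nu^m\|\theta\|+\lambda^m\cE(w)+\mu^m\sum_{l=1}^L\|K^mu^l-y^{m,l}\|_\cY^r .
\end{equation}

We write $w^k\to w$ if $D^k\to D$, $u^k\wto u$, $u_0^k\wto u_0$ and $f^k\to f$ uniformly on $U$. The next lemma contains all the functional analysis that we need.

\begin{lemma}\label{lem:compact}
Under Assumption~\ref{ass:space}, every sequence in $\cX$ on which $\cR$ is bounded has a subsequence $w^k\to w\in\cX$ with $\cR(w)\le\liminf_k\cR(w^k)$. Along it, for each $l$,
\begin{enumerate}[label=\roman*)]
\item $u^{k,l}$ is uniformly bounded and converges to $u^l$ at every point of $Q$,
\item $\partial_tu^{k,l}-D^{k,l}\Delta u^{k,l}\wto\partial_tu^l-D^l\Delta u^l$ in $\cW^N$ and $u^{k,l}(0)\wto u^l(0)$ in $H^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first three components are bounded in reflexive spaces. By \ref{F2} and the Arzel\`a--Ascoli theorem, a subsequence of $(f^k)_k$ converges uniformly on $U$ to a Lipschitz function $f$, and the bounded gradients then converge weakly-$*$ to $\nabla f$. Each term of $\cR$ is lower semicontinuous under these convergences. By \ref{F1}, $\cV\hookrightarrow\mathcal C(Q)$. So bounded sets of $\cV$ are uniformly bounded and point evaluations belong to $\cV^*$, which gives i). Finally, ii) holds because $\partial_t,\Delta:\cV\to\cW$ and $v\mapsto v(0)\in H$ are bounded linear maps.
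\end{proof}

\begin{proposition}\label{prop:limit}
Under Assumptions~\ref{ass:space}, \ref{ass:meas} and \ref{ass:adm}, problem \eqref{limit} has a unique solution $w^\dagger=(D^\dagger,u^\dagger,u_0^\dagger,f^\dagger)$. Moreover, $w^k\to w^\dagger$ for every sequence in $\cX$ with
\begin{equation}\label{almost}
\limsup_{k\to\infty}\cR(w^k)\le R^\dagger,\qquad\cE(w^k)\to0,\qquad K^\dagger u^{k,l}\to y^l\ \text{ for all } l.
\end{equation}
\end{proposition}
\begin{proof}
Given \eqref{almost}, Lemma~\ref{lem:compact} yields a subsequence $w^k\to w$ with $\cR(w)\le R^\dagger$. We claim that $w$ is feasible. Continuity of $K^\dagger$ gives $K^\dagger u^l=y^l$, so $u=\hat u$ takes its values in the open set $U$. By i) and uniform convergence on $U$, we get $f^k(u^{k,l})\to f(u^l)$ pointwise on $Q$. On the other hand, ii) and $\cE(w^k)\to0$ give $u^l(0)=u_0^l$ and
\[
f^k(u^{k,l})\wto\partial_tu^l-D^l\Delta u^l\quad\text{in }\cW^N.
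\]
Weak and pointwise limits agree by \ref{F3}. Hence $w$ satisfies \eqref{constraint} and solves \eqref{limit}. As any minimizing sequence satisfies \eqref{almost}, a solution exists.

All feasible points share $u=\hat u$ and $u_0=\hat u(0)$. With these fixed, \eqref{constraint} is affine in $(D,f)$ and $\cR$ is strictly convex in $(D,f|_U)$, so the solution is unique. Finally, under \eqref{almost} the first paragraph applies to every subsequence, and so the whole sequence converges to $w^\dagger$.
\end{proof}

The convergence proof does not use the next result, which shows that there are minimizers to which it applies.

\begin{proposition}\label{prop:exist}
Under Assumptions~\ref{ass:space}--\ref{ass:adm}, problem \eqref{learn} has a solution for every $m$.
\end{proposition}
\begin{proof}
Inserting constant functions $v\equiv z$ into Assumption~\ref{ass:param} shows that $f_\theta(z)$ is jointly continuous in $(\theta,z)\in\Theta^m\times\R^N$. By \eqref{mod}, so is $\bar f_\theta(z)$. Along a minimizing sequence $\cR(w^k)$ and $\|\theta^k\|$ are bounded, so we may assume that $\theta^k\to\theta\in\Theta^m$ and that $w^k\to w$ as in Lemma~\ref{lem:compact}. By joint continuity the last component of $w$ can be taken to be $\bar f_\theta$. Together with i), it also gives $\bar f_{\theta^k}(u^{k,l})\to\bar f_\theta(u^l)$ pointwise and boundedly, hence in $\cW^N$ by dominated convergence. By ii) and the continuity of $K^m$, all residuals in $J^m$ now converge weakly. Thus $J^m(w,\theta)\le\liminf_kJ^m(w^k,\theta^k)$.
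\end{proof}

\subsection{Convergence to the regularization-minimizing solution}\label{subsec:conv}
The remaining hypothesis is \cite[Assumption 20]{HM}. It concerns the classes before modification.

\begin{assumption}[Approximation capacity]\label{ass:cap}
There are $c,\beta>0$, a function $\psi:\mathbb N\to\R$ and parameters $\vartheta^m\in\Theta^m$ with $\|\vartheta^m\|\le\psi(m)$ such that
\[
\|f_{\vartheta^m}-f^\dagger\|_{L^\infty(U)}\le cm^{-\beta}\qquad\text{and}\qquad
\limsup_{m\to\infty}\|\nabla f_{\vartheta^m}\|_{L^\infty(U)}\le\|\nabla f^\dagger\|_{L^\infty(U)}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:space}--\ref{ass:adm} and \ref{ass:cap} hold and that $f^\dagger$ satisfies Assumption~\ref{ass:strict}. Take $\epsilon_m=m^{-\gamma}$ with $0<\gamma<\beta$, put $\kappa=\min(\alpha\gamma,\beta)$, and let
\[
\lambda^m,\mu^m\to\infty,\qquad\nu^m\to0,\qquad
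\lambda^mm^{-\kappa q}\to0,\qquad\mu^m\delta(m)^r\to0,\qquad\nu^m\psi(m)\to0 .
\]
For each $m$ let $(D^m,u^m,u_0^m,\theta^m)$ solve \eqref{learn}. If $u^\dagger$ is non-negative, then
\begin{equation}\label{conclusion}
D^m\to D^\dagger,\quad u^m\wto u^\dagger\text{ in }\cV^{N\times L},\quad
u_0^m\wto u_0^\dagger\text{ in }H^{N\times L},\quad
\bar f_{\theta^m}\to f^\dagger\text{ uniformly on }U.
\end{equation}
For arbitrary $u^\dagger$, \eqref{conclusion} holds if and only if $f^\dagger$ satisfies \eqref{sign}.
\end{theorem}
\begin{proof}
We saw in Section~\ref{sec:classes} that \eqref{conclusion} implies \eqref{sign}.

\smallskip
\noindent\textit{Condition \eqref{sign} implies \eqref{conclusion}.} Apply Lemma~\ref{lem:approx} to $f^\dagger$ and $g=f_{\vartheta^m}$. Here $\rho=O(m^{-\kappa})$, and $\rho/\epsilon_m\to0$ because $\kappa>\gamma$. Therefore
\begin{equation}\label{recovery}
\|\bar f_{\vartheta^m}-f^\dagger\|_{L^\infty(U)}=O(m^{-\kappa}),\qquad
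\limsup_{m\to\infty}\|\nabla\bar f_{\vartheta^m}\|_{L^\infty(U)}\le\|\nabla f^\dagger\|_{L^\infty(U)}.
\end{equation}
The competitor $\tilde w^m=(D^\dagger,u^\dagger,u_0^\dagger,\bar f_{\vartheta^m})$ thus has $\cR(\tilde w^m)\le R^\dagger+o(1)$. Its residual in the differential equation is $(f^\dagger-\bar f_{\vartheta^m})(u^{\dagger,l})$, so $\cE(\tilde w^m)=O(m^{-\kappa q})$. For $w^m=(D^m,u^m,u_0^m,\bar f_{\theta^m})$, minimality gives
\[
J^m(w^m,\theta^m)\le J^m(\tilde w^m,\vartheta^m)
\le R^\dagger+o(1)+\nu^m\psi(m)+C\lambda^mm^{-\kappa q}+L\mu^m\delta(m)^r=R^\dagger+o(1).
\]
All terms of $J^m$ are non-negative and $\lambda^m,\mu^m\to\infty$. It follows that $\limsup_m\cR(w^m)\le R^\dagger$, that $\cE(w^m)\to0$ and that $K^mu^{m,l}-y^{m,l}\to0$. In particular $(u^m)_m$ is bounded, and \eqref{opconv} yields
\begin{multline*}
\|K^\dagger u^{m,l}-y^l\|_\cY\le\|K^\dagger u^{m,l}-K^mu^{m,l}\|_\cY+\|K^mu^{m,l}-y^{m,l}\|_\cY\\
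+\delta(m)+\|K^mu^{\dagger,l}-K^\dagger u^{\dagger,l}\|_\cY\to0 .
\end{multline*}
So $(w^m)_m$ satisfies \eqref{almost}, and Proposition~\ref{prop:limit} gives \eqref{conclusion}.

\smallskip
\noindent\textit{Non-negativity of $u^\dagger$ implies \eqref{sign}.} On $U$, define $\tilde f_n=f_n^\dagger$ where $z_n\ge0$ and $\tilde f_n=P_+\circ f_n^\dagger$ where $z_n\le0$. By Assumption~\ref{ass:strict} the two definitions agree for $z_n=0$, so $\tilde f_n$ is Lipschitz on every ball in $U$. We have $|\tilde f_n|\le|f_n^\dagger|$, and almost everywhere $\nabla\tilde f_n$ equals $\nabla f_n^\dagger$ or $0$. Thus $\tilde f\in W^{1,\infty}(U)^N$, and replacing $f^\dagger$ by $\tilde f$ does not increase $\cR$. It also preserves \eqref{constraint}, since $u^\dagger\ge0$. Uniqueness gives $\tilde f=f^\dagger$ on $U$, which is \eqref{sign}.
\end{proof}

\begin{remark}[Output bias]
Suppose that for all $\theta\in\Theta^m$ and $b>0$ there is $\theta'\in\Theta^m$ with $f_{\theta'}=f_\theta+(b,\dots,b)$ and $\|\theta'\|\le\|\theta\|+\sqrt N b$, as for networks with a free output bias. Shift $f_{\vartheta^m}$ by the bound $b=C\rho$ from \eqref{neg}. The gradient is unchanged, and the shifted function equals its own modification on $U$. So \eqref{recovery} holds for the shifted parameters without the inequality $\kappa>\gamma$. For such classes Theorem~\ref{thm:main} is therefore valid for all $\alpha,\gamma>0$. This includes the rate $\alpha=1$, which is listed as a limitation in \cite[Subsection 5.5]{HM}.
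\end{remark}

\subsection{States with negative values}\label{subsec:sign}
We close by showing that \eqref{sign} does not follow from the hypotheses of \cite[Theorem 22]{HM} alone.

\begin{example}\label{ex:sign}
Let $N=L=d=T=1$, $\Omega=\,]0,1[$ and $Y=L^2(\Omega)$. Set all Sobolev orders and integrability exponents equal to $2$, which also meets conditions i)--iv) of \cite[Assumption 12]{HM}. Let $K^m=K^\dagger$ be the embedding $\cV\hookrightarrow L^2(Q)$. It is weak-strong continuous by bounded pointwise convergence. Take exact data $y^m=y=\hat u$ with $\hat u(t,x)=-2-t$, and $U=\,]-M,M[$ with any $M\ge6$.

The constraint on $f$ is that $f=-1$ on $I=[-3,-2]$. It is met by $g_\ell=-P_+(1-\ell\operatorname{dist}(\cdot,I))$ for every $\ell\ge0$. A feasible $f$ with $\|f'\|_{L^\infty(U)}=\ell$ satisfies $|f|\ge|g_\ell|$, so $f^\dagger$ is one of the $g_\ell$. For $\ell\ge1/3$,
\[
\|g_\ell\|_{L^2(U)}^2+\|g_\ell'\|_{L^\infty(U)}=1+\frac{2}{3\ell}+\ell ,
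\]
with minimum $1+2\sqrt{2/3}<3$ at $\ell=\sqrt{2/3}$. For $\ell<1/3$ the left-hand side is at least $\|g_{1/3}\|_{L^2(U)}^2=3$. Hence $f^\dagger=g_{\sqrt{2/3}}$. This function vanishes near $0$, so Assumption~\ref{ass:strict} holds with $\alpha=2$. The globally Lipschitz class $f_\theta=\theta f^\dagger$, $\theta\in\R$, satisfies Assumptions~\ref{ass:param} and \ref{ass:cap} with $\beta=2$ and $\psi(m)=m$. With $\gamma=1$, $\lambda^m=\mu^m=m$, $\nu^m=m^{-2}$ and $M$ large, all hypotheses of \cite[Theorem 22]{HM} hold. Yet $\bar f_\theta(-2)\ge0$ for every $\theta$, whereas $f^\dagger(-2)=-1$.
\end{example}

\begin{remark}[Even cut-off]
One can remove this obstruction by using $\chi_\epsilon(|z_n|)$ in \eqref{mod}, which still enforces quasipositivity. Then \eqref{neg} is needed only for $|z_n|\le3\epsilon/2$, so Lemma~\ref{lem:approx} holds without \eqref{sign}. The proof above then gives \eqref{conclusion} for states of any sign.
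\end{remark}

\section{Conclusions}
In the state space of \cite{HM}, weak convergence implies pointwise convergence. As a result, the modification needs no analysis as an operator between function spaces, and convergence of the learned models follows from a single compactness argument for the limit problem. We obtained the convergence theorem in this way under weaker hypotheses, together with the exact sign condition under which it holds. Global solvability of the learned RD systems, a separate result of \cite{HM}, plays no role in the proof.

\appendix
\section{Standard facts from the literature}\label{app:facts}
\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item\label{F1} Under Assumption~\ref{ass:space}, the spaces $V$ and $\cV$ are reflexive, and the embeddings $\cV\hookrightarrow\mathcal C([0,T];V)\hookrightarrow\mathcal C(Q)$ are continuous. See \cite[Lemma 7.1]{Rou} and \cite[Theorem 4.12]{AF}.
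\item\label{F2} On a bounded Lipschitz domain $U$, the elements of $W^{1,\infty}(U)$ are the restrictions of Lipschitz functions on $\R^N$, and $\operatorname{Lip}(g|_U)\le C_U\|\nabla g\|_{L^\infty(U)}$, see \cite[Sections 2 and 4]{Hei}. Consequently $\sup_U|g|\le C_U'(\|g\|_{L^2(U)}+\|\nabla g\|_{L^\infty(U)})$. Moreover, $\nabla(P_\pm\circ g)=1_{\{\pm g>0\}}\nabla g$ almost everywhere \cite[Lemma 7.6]{GT}.
\item\label{F3} If $h^k\wto h$ in $\cW$ and $h^k\to\tilde h$ pointwise, then $h=\tilde h$ almost everywhere. Indeed, by Mazur's lemma there are convex combinations of the tails $\{h^j:j\ge k\}$ which converge to $h$ in $\cW\hookrightarrow L^1(Q)$, hence almost everywhere along a subsequence. These combinations still converge pointwise to $\tilde h$.
\end{enumerate}

\end{document}
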